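# How much budget can correlation save in Bayesian best arm identification?

Claude

*Autonomous unpublished manuscript*

## Abstract

A correlated Gaussian prior makes it possible to find the best arm of a bandit with fewer pulls than there are arms. We ask how far this can go. Consider all priors with bounded variances under which no arm is best with probability above $1/N$. We show that the smallest budget with which any of them allows identification with constant probability is $(\log N)^{1+o(1)}$, against order $N$ for independent arms. The rate $O(\log N)$ suggested by information theory is never attained: every prior and every strategy needs $\Omega(\log N\log\log N)$ pulls. With $R$ batches of pulls, the smallest budget is $(\log N)^{1+1/R}$ up to powers of $\log\log N$. The gap index of BayesGap, at union-bound confidence levels, needs $\Omega((\log N)^2)$ pulls to certify the best arm. Finally, the advantage of correlation collapses as the probability of error tends to zero. In that limit no prior saves more than half of the budget.

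## 1 Introduction

We study the search for the maximizer of an unknown function on a finite set, using a fixed number of noisy evaluations. The function is drawn from a known Gaussian prior, so an evaluation at one point, or arm, is also informative about the arms correlated with it.

Model selection is a representative example. Hoffman, Shahriari and de Freitas (2013) used their BayesGap algorithm to choose among 160 regression models with 10 evaluations. They argued that modelling correlation is what makes such budgets workable, and they conjectured that fuller use of the prior should give much stronger guarantees than the one they proved. This suggests an extremal question. *If the correlation is as favourable as possible, among how many arms can a given budget identify the best?*

Arms that have no chance of winning should not count, so we require that no arm is best with prior probability above $1/N$. Two things then limit the learner. First, a pull carries a bounded amount of information, so order $\log N$ pulls are necessary. Second, many plausible winners force near ties, which must be resolved to high precision. Adaptivity matters because it lets the learner spend that precision on only a few directions.

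In this work we determine the answer up to subpolynomial factors in $\log N$, for any number of rounds of adaptivity. For the upper bounds we construct a prior whose near ties occupy fewer and fewer directions as the precision increases. For the lower bounds we show that every scale of precision carries its own cost under every prior. We then turn to very small probabilities of error, where an isoperimetric theorem limits the value of correlation to a factor of two.

## 2 Related work

BayesGap builds on the gap-based method of Gabillon et al. (2012). Its error bound depends on the prior covariance only through the diagonal, and its hardness term sums over all arms. Later work on linear bandits exploits the geometry of a given arm set and parameter (Soare et al., 2014; Katz-Samuels et al., 2020). The usefulness of pulling arms that cannot win, which our construction relies on, was pointed out by Soare et al. For budgets far below the number of arms, Wüthrich et al. (2021) determine what fraction of the optimal value noiseless evaluations recover under the least favourable covariance. Our question concerns exact identification under the most favourable one.

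The Bayesian probability of error was studied by Atsidakou et al. (2022) for independent arms and by Nguyen et al. (2025) for fixed allocations in correlated models. Near ties govern its asymptotics, as they do in the fixed-confidence problem (Jang et al., 2024; Russo and Pacchiano, 2026). For independent Gaussian arms with a common prior variance and unit noise, Huang et al. (2026) prove that the optimal error $e(T)$ satisfies
$$\liminf_{T\to\infty}\sqrt T\,e(T)\ge\sqrt{2/\pi}\,f(0),\tag{1}$$
where $f$ is the prior density of the gap between the top two arms. These works take the prior as given. We know of no earlier result that optimizes over it, apart from the $\Omega(\log N)$ bound that follows from Fano's inequality.

Several of our tools come from elsewhere. Lemma B3 is the Gaussian form of the hypercontractive argument that Bogdanov and Mossel (2011) used to limit the extraction of common randomness from a fixed noisy observation. The new difficulty here is that the measurements are chosen adaptively. Our construction uses the Gumbel-max identity and its Poisson representation (Yellott, 1977; Maddison et al., 2014). It also draws on isolation by random weights (Mulmuley et al., 1987), hierarchical random energies (Derrida, 1985), and the idea that randomized rounding resists noise better than coordinate-wise rounding (Kindler et al., 2008). Section 6 rests on the multi-bubble theorem of Milman and Neeman (2022).

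## 3 Problem formulation

We use the linear-Gaussian model of Hoffman et al. (2013). A *model* consists of distinct vectors $x_1,\dots,x_K\in\mathbb R^d$ with $\|x_k\|\le1$. A parameter $\theta\sim\mathcal N(0,I)$ is drawn, and arm $k$ has mean $\mu_k=x_k^\top\theta$. This covers every centred Gaussian prior with variances at most one and no duplicated arms. The best arm $k^*$ is almost surely unique.

At round $t$ the learner selects an arm $a_t$ and observes $y_t=\mu_{a_t}+\xi_t$, with independent noise $\xi_t\sim\mathcal N(0,1)$. After $T$ rounds it recommends an arm $\Omega_T$. Its *probability of error* is $\Pr(\Omega_T\ne k^*)$, averaged over the prior. A strategy has *$R$ batches* if its pulls form $R$ groups, each chosen before any reward in that group is seen.

Under any strategy, the posterior after $T$ pulls is Gaussian with precision
$$I+\sum_{t\le T}x_{a_t}x_{a_t}^\top\preceq(1+T)I.\tag{2}$$

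For an integer $N\ge2$, call a model *$N$-diffuse* if $p_k=\Pr(k^*=k)\le1/N$ for all $k$. Throughout, $h=\log N$. The basic example is $N$ independent standard normal arms. There the learner pulls or recommends at most $T+1$ arms, so by exchangeability it succeeds with probability at most $(T+1)/N$.

Let $T_R(N,\delta)$ be the least budget for which some $N$-diffuse model admits an $R$-batch strategy with error at most $\delta$. Let $T_\infty(N,\delta)$ be the same quantity with no restriction on batches. The next two sections prove the following.

**Theorem 1.** *Fix $\delta\in(0,1/2]$ and $R\ge1$. There are positive constants such that, for all large $N$,*
$$c\,h\log h\;\le\;T_\infty(N,\delta)\;\le\;h\exp\!\big(C\sqrt{\log h\,\log\log h}\big),$$
$$c_R\,\frac{h^{1+1/R}}{\log h}\;\le\;T_R(N,\delta)\;\le\;C_{R,\delta}\,h^{1+1/R}(\log h)^{2R+2}.$$
*The upper bounds are attained by models with $K=N^{1+o(1)}$ arms.*

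## 4 Hierarchical exploration

Our model is a slightly distorted hypercube in dimension $n=b^R$, together with a comparatively small number of auxiliary arms. Put $\ell=\log n$ and $\tau_j=(16\ell)^{-j}$.

For $j=0,\dots,R$, divide $[n]$ into consecutive *blocks* of size $b^j$, said to have level $j$. A block $Q$ of level $j\ge1$ has $b$ children of level $j-1$, and we write $Q'\prec Q$ for a child. To every such $Q$ and every pattern $s\in\{\pm1\}^Q$, attach an independent standard Gumbel variable $g_Q(s)$, so that $\Pr(g_Q(s)\le u)=\exp(-e^{-u})$. Define vectors in $\mathbb R^n$ recursively by $z_{\{i\}}(s)=s\,e_i$ and
$$z_Q(s)=\omega_Q(s)\sum_{Q'\prec Q}z_{Q'}(s|_{Q'}),\qquad\omega_Q(s)=\exp\!\big(\tau_j\,g_Q(s)/|Q|\big).$$
There is one arm for every pair $(Q,s)$. Its vector is $z_Q(s)/(2\sqrt n)$ if $Q=[n]$, and $z_Q(s)/(200\sqrt{|Q|})$ otherwise. The array $g$ is drawn once, as part of the design of the model, and is known to the learner.

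Call $g$ *admissible* if $|g_Q(s)|\le2|Q|$ for all $Q$ and $s$. Since $\sum_{j\ge1}2\tau_j\le1/(4\ell)$, admissibility gives
$$s_i\,z_Q(s)_i\in\big[e^{-1/(4\ell)},e^{1/(4\ell)}\big]\subset[1/2,2]\qquad(i\in Q).\tag{3}$$
So the arms of level $R$ have norm at most $1$, and the others have norm at most $1/100$.

Define the value and the gap of a pattern by
$$F_Q(s)=z_Q(s)^\top\theta,\qquad F_Q^*=\max_sF_Q(s),\qquad\Delta_Q(s)=F_Q^*-F_Q(s).$$
The distortion has two effects, made precise in Lemma B2. Only $O(\ell)$ patterns of a level-$j$ block have gap at most $\tau_j$. Moreover, those patterns are assembled from child patterns with gap at most $\tau_{j-1}$.

The learner can therefore carry short lists up the tree. Each level needs about $b$ times more pulls per block than the previous one, but it has $b$ times fewer blocks. Given a target error $\delta$, set
$$\epsilon_j=\delta\tau_j/32,\qquad q_j=\lceil10^8\,b^j\ell/\epsilon_j^2\rceil,\qquad M=\lceil3e^{24}\ell\rceil.$$

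**Algorithm 1.**

1. Set $\mathcal L_Q=\{-1,+1\}$ for each block of level $0$.
2. For $j=1,\dots,R$:
   - For each block $Q'$ of level $j-1$ and each $s'\in\mathcal L_{Q'}$, pull arm $(Q',s')$ a total of $q_j$ times. Let $\bar F_{Q'}(s')$ be $200\sqrt{|Q'|}$ times the average reward.
   - For each block $Q$ of level $j$ and each $s\in\mathcal P_Q=\prod_{Q'\prec Q}\mathcal L_{Q'}$, set $\hat F_Q(s)=\omega_Q(s)\sum_{Q'\prec Q}\bar F_{Q'}(s|_{Q'})$.
   - Let $\mathcal L_Q$ consist of the $s\in\mathcal P_Q$ with $\hat F_Q(s)\ge\max\hat F_Q-2\tau_j$. If there are more than $M$, keep the best $M$.
3. Return the arm $([n],s)$ that maximizes $\hat F_{[n]}(s)$.

**Theorem 2.** *There are absolute constants $n_0$ and $C$ with the following property. Let $n=b^R\ge n_0$, $b\ge150\log n$ and $1/n\le\delta<1$. For some admissible $g$, the model has $K=(1+o(1))2^n$ arms and satisfies $\max_kp_k\le K^{-1+o(1)}$, and Algorithm 1 has error at most $\delta$ using $R$ batches and at most*
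$$C\,\delta^{-2}\,n^{1+1/R}(16\log n)^{2R+2}$$
*pulls. The $o(1)$ terms tend to zero as $n\to\infty$, uniformly in the other parameters.*

*Proof.* There are $2^n$ arms of level $R$ and at most $2n+n2^{n/b}$ others. Batch $j$ uses at most $(n/b^{j-1})Mq_j=O(\delta^{-2}nb\,\ell^2\tau_j^{-2})$ pulls. Summing over $j$ gives the stated budget.

Next we bound $p_k$ for any admissible $g$. Suppose that $([n],s)$ is best, and put $\phi_i=s_i\theta_i$, with positive and negative parts $\phi_i^\pm$. Comparing $s$ with the pattern $\operatorname{sign}(\theta)$ and using (3) gives
$$\sum_i\phi_i^-\le\big(e^{1/(2\ell)}-1\big)\sum_i\phi_i^+\le\frac1\ell\sum_i\phi_i^+.$$
By Markov's inequality and dominated convergence, this event has probability at most
$$\Big(\mathbb E\exp\big(\ell^{-1/2}\phi_1^+-\ell^{1/2}\phi_1^-\big)\Big)^n=\big(\tfrac12+o(1)\big)^n.$$

If instead a given arm of lower level is best, its mean is at least $\|\theta\|_1/(4\sqrt n)$. Then either $\|\theta\|_1\le n/10$, or that mean is at least $\sqrt n/40$. The first event has probability at most $(2\pi)^{-n/2}(n/5)^n/n!\le2^{-n}$, by the volume of the $\ell_1$ ball. The second has probability at most $e^{-3n}$, because the arm has norm at most $1/100$. This proves the bound on $\max_kp_k$.

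It remains to bound the error. Let $g$ be random, and fix $(g,\theta)$ in the event $\mathcal E$ of Lemma B2. Consider a block $Q$ of level $j\ge1$. Given the earlier batches, each difference $\hat F_Q(s)-F_Q(s)$ is a centred Gaussian with variance at most $4\cdot200^2\,b^j/q_j\le\epsilon_j^2/(256\ell)$. We want
$$|\hat F_Q(s)-F_Q(s)|\le\tfrac14\big(\Delta_Q(s)+\epsilon_j\big)\quad\text{for all }s\in\mathcal P_Q.\tag{4}$$
If $(u-1)\tau_j\le\Delta_Q(s)<u\tau_j$ for an integer $u\ge1$, then $\Delta_Q(s)+\epsilon_j\ge u\epsilon_j$, so $s$ violates (4) with probability at most $2n^{-8u^2}$. By Lemma B2(i), the probability that (4) fails is at most
$$\sum_{u\ge1}2n^3e^{9u}n^{-8u^2}=O(n^{-5}).$$
There are at most $n$ blocks of positive level, so (4) holds for all of them with probability $1-O(n^{-4})$.

Assuming this, we show by induction on $j$ that $\mathcal L_Q$ contains every pattern with $\Delta_Q(s)\le\tau_j$. These patterns lie in $\mathcal P_Q$. This is trivial for $j=1$, and for $j\ge2$ it follows from Lemma B2(iii) and the induction hypothesis. In particular the optimal pattern lies in $\mathcal P_Q$, so (4) gives $|\max\hat F_Q-F_Q^*|\le\epsilon_j/4$. Using (4) again,
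$$\tfrac34\Delta_Q(s)-\tfrac12\epsilon_j\;\le\;\max\hat F_Q-\hat F_Q(s)\;\le\;\tfrac54\Delta_Q(s)+\tfrac12\epsilon_j.\tag{5}$$
Thus every pattern with gap at most $\tau_j$ passes the threshold in Algorithm 1, and every pattern that passes has gap at most $3\tau_j$. By Lemma B2(ii) the list is not truncated, which completes the induction.

At level $R$, every suboptimal pattern has gap above $\epsilon_R$ by Lemma B2(iv). The left side of (5) is then positive, so the algorithm returns the optimal pattern. On $\mathcal E$ this is the best arm.

Counting an inadmissible $g$ as a failure, the total probability of failure is at most $\delta/4+O(n^{-2})\le\delta$. Hence some admissible $g$ has error at most $\delta$. ∎

The distortion changes each coordinate by a factor $1+o(1)$, yet the result fails without it. If $g=0$, the learner must recover all the signs of $\theta$. By (2) and the representation in Lemma B3, it does so with probability at most $(1-\pi^{-1}\arctan T^{-1/2})^n$. The undistorted model therefore needs order $n^2$ pulls, however adaptive the strategy is.

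## 5 Limits on exploration

We now show that no prior reaches the information-theoretic rate. Suppose that $\theta$ is revealed with precision $r$ in every direction. About $h/r$ nats of uncertainty in $k^*$ remain, and only directions measured with precision of order $r$ or more can remove them. This costs order $h$ pulls at each of about $\log h$ scales. To make this rigorous for adaptive designs, we split each pull, as it is made, into a heavily measured part and a lightly measured part.

**Theorem 3.** *If a strategy with budget $T$ finds the best arm of an $N$-diffuse model with probability $\alpha$, and $h\ge1$, then*
$$T\ge\frac{\alpha}{120}\,h\log h-\frac h8.$$

*Proof.* Let $\lambda_i$ be the eigenvalues of the random matrix $\sum_tx_{a_t}x_{a_t}^\top$, so that $\sum_i\lambda_i\le T$. Fix $r\ge1$. Lemma B4 gives a decomposition $x_{a_t}=u_t+w_t$, determined by $a_1,\dots,a_t$, such that
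$$\Gamma=\sum_tw_tw_t^\top\preceq2rI,\qquad\log\det\Big(I+\frac1r\sum_tu_tu_t^\top\Big)\le2\sum_i\log_+\frac{6\lambda_i}r.\tag{6}$$
Here $\log_+=\max(\log,0)$.

Generate the rewards as $y_t=y_t'+y_t''$, where $y_t'=u_t^\top\theta+\xi_t'$ and $y_t''=w_t^\top\theta+\xi_t''$ have independent $\mathcal N(0,1/2)$ noises. The strategy sees only $y_t$, so its law is unchanged and does not depend on $r$.

After the last round, put $\Lambda=4rI-2\Gamma\succeq0$ and draw one more observation $\zeta\sim\mathcal N(\Lambda\theta,\Lambda)$. Let $\mathcal G$ be generated by all the $y_t'$ and $y_t''$, by $\zeta$, and by the strategy's internal randomness. Define the $\mathcal G$-measurable vector
$$Y=2\sum_tw_ty_t''+\zeta.$$
Then
$$Y-4r\theta=2\sum_tw_t\xi_t''+(\zeta-\Lambda\theta).$$
Given $\theta$, this is a sum of conditionally Gaussian martingale increments whose conditional covariances add up to the constant matrix $2\Gamma+\Lambda=4rI$. Successive conditioning in the characteristic function shows that $Y\mid\theta\sim\mathcal N(4r\theta,4rI)$.

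The posterior given $Y$ therefore has precision $(1+4r)I$. The posterior given $\mathcal G$ is Gaussian with precision $(1+4r)I+2\sum_tu_tu_t^\top$. Subtracting their entropies and using (6), the conditional mutual information satisfies
$$\mathrm I(\theta;\mathcal G\mid Y)=\tfrac12\,\mathbb E\log\det\Big(I+\frac{2}{1+4r}\sum_tu_tu_t^\top\Big)\le\mathbb E\sum_i\log_+\frac{6\lambda_i}r.$$

Now consider the law with the same marginals for $(\theta,Y)$ and $(\mathcal G,Y)$, under which $\theta$ and $\mathcal G$ are independent given $Y$. Under that law, $\Omega_T$ is a randomized guess based on $Y$. By Lemma B3 with $v=1/(5r)$, it is correct with probability $\alpha_0\le e^{-h/(20r)}$. Data processing for relative entropy, applied to the event $\{\Omega_T=k^*\}$, gives
$$\mathrm I(\theta;\mathcal G\mid Y)\ge\alpha\log(1/\alpha_0)-\log2.$$
Hence, for every $r\ge1$,
$$\frac{\alpha h}{20r}-\log2\le\mathbb E\sum_i\log_+\frac{6\lambda_i}r.$$
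Integrate over $r\in[1,h]$ and use $\int_0^\infty\log_+(c/r)\,dr=c$. This yields $\frac\alpha{20}h\log h-h\log2\le6T$, which proves the claim. ∎

With few batches the cost is larger, because one batch can reduce the remaining uncertainty only by a factor of about $T/h$. The next theorem is proved in Appendix A.

**Theorem 4.** *If an $R$-batch strategy with budget $T$ has error at most $1/2$ on an $N$-diffuse model, and $h\ge32^R$, then*
$$T\log(1+T)\ge16^{-R-1}h^{1+1/R}.$$

*Proof of Theorem 1.* The lower bounds follow from Theorems 3 and 4. For the upper bounds, let $R\le R_0=\lceil\sqrt{\log h/\log\log h}\,\rceil$. The model of Theorem 2 is $N$-diffuse once $n\ge(1+o(1))h/\log2$. Take the least $b$ for which $n=b^R$ is this large.

Since $b\ge h^{1/R_0}$ exceeds every fixed power of $\log h$, we have $b\ge150\log n$, and rounding $b$ changes $n$ by a factor $1+o(1)$. Thus $K=N^{1+o(1)}$, and Theorem 2 gives the bound on $T_R$. Taking $R=R_0$ gives the bound on $T_\infty$. ∎

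**Comparison with BayesGap.** Let $\hat\mu_{kt}$ and $\hat\sigma_{kt}$ be the posterior mean and standard deviation of $\mu_k$ before round $t$. BayesGap uses the index
$$B_k(t)=\max_{i\ne k}\,(\hat\mu_{it}+\beta\hat\sigma_{it})-(\hat\mu_{kt}-\beta\hat\sigma_{kt}),$$
which certifies that arm $k$ is best when $B_k(t)\le0$. The error bound of Hoffman et al. (2013) is $KTe^{-\beta^2/2}$, so it is informative only when $\beta^2>2\log(KT)$.

**Proposition 1.** *For an $N$-diffuse model with $h\ge4$, any sampling rule, and constants $0<\beta_0<\beta$,*
$$\Pr\Big(\min_{t\le T}\min_kB_k(t)\le0\Big)\le KTe^{-\beta_0^2/2}+\exp\!\big(-(\beta-\beta_0)\sqrt{h/T}\big).$$

*Proof.* Except with probability $KTe^{-\beta_0^2/2}$, we have $|\mu_i-\hat\mu_{it}|\le\beta_0\hat\sigma_{it}$ for all $i$ and $t\le T$. Also $\hat\sigma_{it}\ge\|x_i\|/\sqrt T$ by (2), since fewer than $T$ pulls precede round $t$.

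Put $\rho=(\beta-\beta_0)/\sqrt T$. On the event above, $B_k(t)\le0$ implies $\mu_k-\mu_i\ge\rho\|x_k-x_i\|$ for all $i$. So arm $k$ is best throughout the open ball of radius $\rho$ around $\theta$.

Write $p_k=\Phi(-z_k)$, where $\Phi$ is the standard normal distribution function. For $h\ge4$ we have $\Phi(-\sqrt h)\ge e^{-h}$, so $z_k\ge\sqrt h$. The Gaussian isoperimetric inequality (Borell, 1975) says that the $\rho$-neighbourhood of a set of measure $\Phi(z)$ has measure at least $\Phi(z+\rho)$. The centres of the balls above therefore form a set of measure at most
$$\Phi(-z_k-\rho)\le e^{-\rho z_k}p_k\le e^{-\rho\sqrt h}p_k.$$
Summing over $k$ finishes the proof. ∎

For example, let $\beta^2\ge3\log(KT)$ and take $\beta_0=0.9\beta$. For large $N$, a certificate with constant probability requires $T=\Omega(\beta^2h)=\Omega(h^2)$. This is the exponent that a single batch already achieves in Theorem 1. The proposition concerns the certificate and does not bound the error of an uncertified recommendation.

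## 6 Large budgets

So far the error has been fixed while $N$ grows. We now fix the model and let the budget grow. Let $e(T)$ be the smallest error achievable with budget $T$, and let $m_N$ be the expected maximum of $N$ independent standard normal variables.

**Theorem 5.** *Every $N$-diffuse model satisfies*
$$\liminf_{T\to\infty}\sqrt T\,e(T)\ge m_N/\sqrt\pi,$$
*while $N$ independent standard normal arms satisfy $\lim\sqrt T\,e(T)=\sqrt2\,m_N/\sqrt\pi$. Consequently, as the target error tends to zero, every $N$-diffuse model needs at least $\frac12-o(1)$ times the budget of $N$ independent arms.*

*Proof.* The regions $A_k=\{\theta:k^*=k\}$ with $p_k>0$ are polyhedral cones. Say there are $q$ of them, and let $P$ be the total Gaussian surface area of their interfaces, each counted once.

Put $v=1/(1+T)$. By (2) and the representation in Lemma B3,
$$e(T)\ge\mathbb E\big[1-\max_k\Pr(\theta'+\sqrt vZ\in A_k\mid\theta')\big],\qquad\theta'\sim\mathcal N(0,(1-v)I).$$
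Take compact subsets of the relative interiors of the interfaces. At signed normal distance $u\sqrt v$ from these subsets, the integrand tends to $\Phi(-|u|)$, uniformly for bounded $u$. The resulting tubes are disjoint for small $v$. Integrating over them, and then enlarging the subsets and the range of $u$, gives
$$\liminf_{T\to\infty}\sqrt T\,e(T)\ge P\int_{\mathbb R}\Phi(-|u|)\,du=P\sqrt{2/\pi}.$$

It suffices to show that $P\ge m_N/\sqrt2$. Milman and Neeman (2022) prove that for $2\le q\le d+1$, among partitions of $\mathbb R^d$ into $q$ cells of prescribed positive Gaussian measures, the total Gaussian interface area is minimized by the Voronoi cells of $q$ equidistant points.

Adding unused coordinates, we may assume $d\ge q$. Up to an orthogonal map, the minimizer is then the partition according to
$$\kappa(Z)=\arg\max_{k\le q}\,(Z_k+c_k),$$
with constants $c_k$ such that $\kappa$ has law $(p_k)$ for standard Gaussian $Z$. Let $P'\le P$ be its interface area. The interfaces have unit normals $(e_j-e_k)/\sqrt2$, so Gaussian integration by parts on each cell gives $\mathbb EZ_\kappa=\sqrt2P'$.

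The vector $(Np_k)$ lies in $[0,1]^q$ and sums to the integer $N$, so it is a mixture of indicators of $N$-element sets. Draw such a set independently of $Z$, and let $\kappa'$ maximize $Z_k$ over it. Then $\kappa'$ has the same law as $\kappa$, and $\mathbb EZ_{\kappa'}=m_N$. Taking expectations in $Z_{\kappa'}+c_{\kappa'}\le Z_\kappa+c_\kappa$ gives $m_N\le\sqrt2P'$. This proves the first assertion.

For independent arms, the gap $\Delta$ between the top two has the bounded continuous density
$$f(u)=N(N-1)\int\varphi(z+u)\varphi(z)\Phi(z)^{N-2}dz,\qquad\varphi=\Phi'.$$
Integration by parts gives $f(0)=m_N$, so (1) supplies the lower bound.

For the upper bound, pull each arm $\lfloor T^{3/4}\rfloor$ times and keep the two empirical leaders. Except with probability $O(T^{-2/3})$, all estimates are accurate to $T^{-1/3}$ and at most one other arm is within $2T^{-1/3}$ of the best. In that case the best arm is kept.

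Compare the two survivors using $T'/2$ fresh pulls each, where $T'=(1-o(1))T$. Their means differ by at least $\Delta$, so this step contributes error at most
$$\mathbb E\,\Phi\big(-\Delta\sqrt{T'}/2\big)=(1+o(1))\,m_N\sqrt{2/(\pi T)}.$$
Inverting the two rates gives the comparison of budgets. ∎

The factor of two is attained at $N=2$. Two unit vectors with $x_1=-x_2$ give $e(T)=\pi^{-1}\arctan T^{-1/2}$, and $m_2/\sqrt\pi=1/\pi$.

## 7 Conclusion

At a fixed probability of error, correlation can reduce the budget from order $N$ to $(\log N)^{1+o(1)}$, but never to $O(\log N)$. Reaching the exponent one requires an unbounded number of batches and is impossible for the gap certificate at union-bound confidence levels. When the model is fixed and the error tends to zero, correlation saves at most half of the budget.

We have not closed the gap between $h\log h$ and $h\exp(C\sqrt{\log h\log\log h})$ for fully adaptive strategies. Our extremal models are also artificial: they contain auxiliary arms of smaller variance, and we have ignored the cost of computation. It remains open whether the same exponents can be reached when all arms have unit variance and are exactly equally likely to be best.

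## A Theorem 4

*Proof.* Put
$$r=\max\{2,\;16^RT\log(1+T)/h\},\qquad h_j=h/(16r)^j.$$
For a $\sigma$-field $\mathcal G$, let $p(\mathcal G)=\max_k\Pr(k^*=k\mid\mathcal G)$. We construct $\sigma$-fields $\mathcal G_0\subseteq\dots\subseteq\mathcal G_R$ with three properties:

- $\mathcal G_j$ contains the strategy's randomness and its first $j$ batches.
- The posterior given $\mathcal G_j$ is Gaussian, with mean $\hat\theta_j$ and covariance $0\prec\Sigma_j\preceq r^{-j}I$.
- $\mathbb E\,p(\mathcal G_j)\le e^{-h_j}$.

For $\mathcal G_0$, take the strategy's randomness.

Given $\mathcal G_j$ with $j<R$, write $\theta=\hat\theta_j+\Sigma_j^{1/2}\phi$, with $\phi$ standard Gaussian. The next batch is now fixed, and its information matrix for $\phi$ has eigenvalues satisfying $\sum_i\lambda_i\le Tr^{-j}$. In the corresponding eigenbasis, the batch is equivalent to independent observations of the coordinates $\phi_i$ with precisions $\lambda_i$, together with noise independent of $\phi$.

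Call a coordinate *heavy* if $1+\lambda_i>r$, and *light* otherwise. There are at most $2Tr^{-j-1}$ heavy coordinates, so by the choice of $r$,
$$\prod_{i\text{ heavy}}(1+\lambda_i)\le\exp\big(2Tr^{-j-1}\log(1+T)\big)\le e^{h_j/2}.$$

First reveal the heavy observations, obtaining $\mathcal G'$. Compare the joint law of $\phi$ and these observations with the product of its marginals. For a Gaussian pair with squared correlation $\lambda/(1+\lambda)$, the likelihood ratio has second moment $1+\lambda$ under the product law. So here the second moment is at most $e^{h_j/2}$. Under the product law, any guess of $k^*$ succeeds with probability at most $p(\mathcal G_j)$. The Cauchy–Schwarz and Jensen inequalities give
$$\mathbb E\,p(\mathcal G')\le\mathbb E\sqrt{p(\mathcal G_j)\,e^{h_j/2}}\le e^{-h_j/4}.$$

Next reveal the rest of the batch, and add independent observations until every light coordinate has posterior precision exactly $r$. Call the result $\mathcal G_{j+1}$. Every coordinate of $\phi$ now has precision at least $r$, so $\Sigma_{j+1}\preceq r^{-j-1}I$.

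In coordinates that standardize the posterior given $\mathcal G'$, the new covariance has eigenvalues $1$ and $1/r$. Applying Lemma B3 conditionally on $\mathcal G'$, and then Jensen's inequality, gives
$$\mathbb E\,p(\mathcal G_{j+1})\le\mathbb E\big[p(\mathcal G')^{1/(4r)}\big]\le e^{-h_j/(16r)}=e^{-h_{j+1}}.$$
This completes the construction.

Success with probability at least $1/2$ forces $h_R\le\log2<1$, that is, $16r>h^{1/R}$. Since $h\ge32^R$, we have $r>2$. So $r$ equals the second term in its definition, and the theorem follows. ∎

## B Lemmas

**Lemma B1.** *Let $c_s$ be real numbers indexed by a finite nonempty set, and let $g_s$ be independent standard Gumbel variables. Put*
$$D(s)=\max_{s'}(c_{s'}+g_{s'})-(c_s+g_s),\qquad\nu(s)=e^{c_s}\Big/\sum_{s'}e^{c_{s'}}.$$
*For $u\ge0$ and integers $m\ge1$,*
$$\Pr(D(s)\le u)\le e^u\nu(s),\qquad\Pr\big(\#\{s:D(s)\le u\}>m\big)\le(1-e^{-u})^m.$$

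*Proof.* The variables $e^{-c_s-g_s}$ are independent exponentials with rates $e^{c_s}$, so $s$ attains the maximum with probability $\nu(s)$. The event $D(s)\le u$ says that $s$ attains the maximum once $c_s$ is increased by $u$. This gives the first bound.

For the second, realize the exponentials as the first arrivals of independent Poisson processes. Let $t_1<t_2<\cdots$ be the arrivals of their superposition. The event in question implies $t_{m+1}\le e^ut_1$. The ratio $t_1/t_{m+1}$ is distributed as the minimum of $m$ independent uniform variables, which gives the bound. ∎

**Lemma B2.** *Under the assumptions of Theorem 2, there is an event $\mathcal E$, determined by $(g,\theta)$ and of probability at least $1-\delta/4-O(n^{-2})$, on which $g$ is admissible, the best arm has level $R$, and every block $Q$ of level $j\ge1$ satisfies the following.*

*(i) For each integer $u\ge1$, at most $n^3e^{9u}$ patterns have $\Delta_Q(s)\le u\tau_j$.*

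*(ii) At most $M$ patterns have $\Delta_Q(s)\le3\tau_j$.*

*(iii) If $j\ge2$ and $\Delta_Q(s)\le\tau_j$, then $\Delta_{Q'}(s|_{Q'})\le\tau_{j-1}$ for every $Q'\prec Q$.*

*(iv) If $j=R$, exactly one pattern has $\Delta_Q(s)\le\epsilon_R$.*

*Proof.* There are at most $n$ blocks of positive level. Since $\Pr(|g_Q(s)|>u)\le2e^{-u}$, a union bound over blocks and patterns shows that $g$ is admissible except with probability $2ne^{-b}$.

The norm $\|\theta_Q\|_1$ has mean $\sqrt{2/\pi}\,|Q|$ and is a $\sqrt{|Q|}$-Lipschitz function of $\theta$. By Gaussian concentration, it lies in $[|Q|/2,|Q|]$ except with probability $2e^{-b/50}\le2n^{-3}$. Together with (3), this shows that outside an event of probability $O(n^{-2})$ we have $\|\theta\|_\infty\le\sqrt n$ and
$$|Q|/4\le F_Q^*\le2|Q|\quad\text{for all blocks of positive level.}\tag{7}$$
In that case some arm of level $R$ has mean at least $\sqrt n/8$, while every arm of lower level has mean at most $\sqrt n/100$. So the best arm has level $R$.

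Fix $Q$ of level $j\ge1$. Condition only on $\theta$ and the Gumbel variables of lower levels, and put
$$S(s)=\sum_{Q'\prec Q}F_{Q'}(s|_{Q'}).$$
Apply Lemma B1 to the patterns with $S(s)>0$, taking $c_s=(|Q|/\tau_j)\log S(s)$. This set almost surely contains $\operatorname{sign}(\theta_Q)$. The resulting quantity is
$$D(s)=\frac{|Q|}{\tau_j}\log\frac{F_Q^*}{F_Q(s)}.$$
Suppose that (7) holds and that $\Delta_Q(s)\le u\tau_j$ with $u\le|Q|$. As $\tau_j\le1/8$, we get $F_Q(s)\ge|Q|/8$. Using $\log(F_Q^*/F_Q(s))\le\Delta_Q(s)/F_Q(s)$, we conclude that, on (7),
$$\Delta_Q(s)\le u\tau_j\implies D(s)\le8u\qquad(0\le u\le|Q|).\tag{8}$$
We bound the probabilities of events about $D$ and transfer them to $\Delta_Q$ through (8).

*Part (i).* By Lemma B1, the expected number of patterns with $D(s)\le8u$ is at most $e^{8u}$. By Markov's inequality, this number exceeds $n^3e^{9u}$ for some integer $u\ge1$ with probability at most $n^{-3}$. For $u>|Q|$ the claim is trivial, because there are only $2^{|Q|}$ patterns.

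*Part (ii).* More than $M$ patterns have $D(s)\le24$ with probability at most $(1-e^{-24})^M\le n^{-3}$.

*Part (iii).* Suppose that the children of $Q$ satisfy (7) and (i). This is determined by the variables on which we have conditioned. Fix a child $Q'$ and a pattern $s'$ on it.

Given $s$ with $S(s)>0$ and $s|_{Q'}=s'$, let $s^\circ$ be obtained by replacing $s'$ with a fixed optimal pattern of $Q'$. Then $S(s)=S(s^\circ)-\Delta_{Q'}(s')$ and $S(s^\circ)\le2|Q|$, so
$$\frac{\nu(s)}{\nu(s^\circ)}=\Big(1-\frac{\Delta_{Q'}(s')}{S(s^\circ)}\Big)^{|Q|/\tau_j}\le\exp\Big(-\frac{\Delta_{Q'}(s')}{2\tau_j}\Big).$$
For fixed $s'$ the map $s\mapsto s^\circ$ is injective, so the right side also bounds $\nu\{s:s|_{Q'}=s'\}$. Since $\tau_{j-1}/(2\tau_j)=8\ell$, grouping the patterns $s'$ by their gaps gives
$$\nu\{s:\Delta_{Q'}(s|_{Q'})>\tau_{j-1}\}\le\sum_{u\ge1}n^3e^{9(u+1)}n^{-8u}=O(n^{-5}).$$
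By Lemma B1, the probability that some pattern in this set has $D(s)\le8$ is $O(n^{-5})$.

*Part (iv).* For $Q=[n]$, more than one pattern has $D(s)\le\delta/4$ with probability at most $\delta/4$. Apply (8) with $u=\delta/32$.

A union bound over the blocks and their children completes the proof. ∎

**Lemma B3.** *Let $\theta\sim\mathcal N(0,I)$ and $0<v<1$. Suppose that, given $\mathcal G$, the law of $\theta$ is almost surely Gaussian with covariance $\Sigma\succeq vI$. Then, on an extended probability space,*
$$\theta=\theta'+\sqrt vZ,$$
*where $Z\sim\mathcal N(0,I)$ is independent of $(\mathcal G,\theta')$ and $\theta'\sim\mathcal N(0,(1-v)I)$. Moreover, if $\kappa(\theta)$ takes finitely many values, each with probability at most $p$, then*
$$\mathbb E\max_k\Pr(\kappa=k\mid\mathcal G)\le p^{v/4}.$$

*Proof.* Given $\mathcal G$, draw $\theta'$ from the Gaussian with the posterior mean and covariance $\Sigma-vI$, and add an independent $\sqrt vZ$. This reproduces the joint law of $(\mathcal G,\theta)$. Dividing characteristic functions identifies the law of $\theta'$.

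Put $f_k=\Pr(\kappa=k\mid\mathcal G,\theta')$, which is a function of $\theta'$ alone. Gaussian hypercontractivity (Nelson, 1973) states that $\|\mathbb E[f(\theta)\mid\theta']\|_2\le\|f(\theta)\|_{2-v}$ for every $f$. Therefore
$$\mathbb Ef_k^2\le\Pr(\kappa=k)^{2/(2-v)}\le\Pr(\kappa=k)\,p^{v/2}.$$
It follows that
$$\mathbb E\max_k\Pr(\kappa=k\mid\mathcal G)\le\mathbb E\max_kf_k\le\Big(\sum_k\mathbb Ef_k^2\Big)^{1/2}\le p^{v/4}.\qquad∎$$

**Lemma B4.** *Let $r\ge1$, let $x_1,\dots,x_T$ be any vectors of norm at most one, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\sum_tx_tx_t^\top$. There is a decomposition $x_t=u_t+w_t$, in which $u_t$ and $w_t$ depend only on $r$ and $x_1,\dots,x_t$, that satisfies (6).*

*Proof.* Start with $\Gamma_0=0$. Let $V_t$ be the span of the eigenvectors of $\Gamma_t$ with eigenvalue at least $r$. Define $u_t$ as the orthogonal projection of $x_t$ onto $V_{t-1}$, and set
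$$w_t=x_t-u_t,\qquad\Gamma_t=\Gamma_{t-1}+w_tw_t^\top.$$
Since $w_t\perp V_{t-1}$, the matrices $\Gamma_t$ and $\Gamma_{t-1}$ agree on $V_{t-1}$. On the orthogonal complement, the eigenvalues of $\Gamma_t$ are below $r+1$. By induction, $V_{t-1}\subseteq V_t$ and $\Gamma_t\preceq2rI$. This is the first part of (6).

Let $m=\dim V_T$. Choose an orthonormal basis $v_1,\dots,v_m$ of $V_T$ consisting of eigenvectors of $\Gamma_T$, listed in order of entry. Thus there are times $t_1\le\dots\le t_m$ with $v_i\in V_{t_i}$ and $v_i\perp V_{t_i-1}$.

Let $X$, $U$ and $W$ be the matrices with rows $x_t^\top$, $u_t^\top$ and $w_t^\top$. Since $W^\top W=\Gamma_T$, we have $\|Wv_i\|\ge\sqrt r$, and the vectors $f_i=Wv_i/\|Wv_i\|$ are orthonormal.

The vector $f_i$ vanishes in the coordinates $t>t_i$, while $Uv_j$ vanishes in the coordinates $t\le t_j$. Hence, for $j\ge i$,
$$f_i^\top Xv_j=f_i^\top Wv_j=\|Wv_i\|\,\mathbf 1\{i=j\}.$$
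So the matrix $(f_i^\top Xv_j)_{i,j\le m}$ is triangular, with determinant at least $r^{m/2}$. Its singular values are at most the corresponding singular values of $X$. Writing $c_i=\lambda_i/r$, we obtain
$$\sum_{i\le m}\log c_i\ge0.\tag{9}$$

The matrix $U=X-W$ has rank at most $m$, and its $i$th singular value is at most $\sqrt{\lambda_i}+\sqrt{2r}$. Using this and then (9),
$$\log\det(I+U^\top U/r)\le\sum_{i\le m}\log(5+2c_i)\le\sum_{i\le m}\log\big(c_i(5+2c_i)\big).$$
Finally, $c(5+2c)\le1$ when $c\le1/6$, and $c(5+2c)\le(6c)^2$ when $c\ge1/6$. The last sum is therefore at most $2\sum_i\log_+(6c_i)$, which is the second part of (6). ∎
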